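\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,stmaryrd}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\nm}[1]{{\lVert #1\rVert}_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fixed-Length Strong Coordination\\ Beyond the Asymptotic Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coordination of signals and actions over a discrete memoryless channel when the induced distribution must be within $L^1$ distance $\varepsilon$ of an i.i.d.\ target. We give an inner bound in which the tolerance $\varepsilon$ buys a displacement of the target that does not vanish with the blocklength. For one source and channel, we prove that for every $\varepsilon\in(0,1/4]$ the scheme reaches targets at a distance of order $\varepsilon$ from the entire asymptotic strong coordination region. The strong converse therefore fails. For every source and every channel of positive capacity, the achievable targets fill exactly the empirical coordination region as $\varepsilon$ tends to $2$.
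\end{abstract}

\section{Introduction}

In the theory of coordination of Cuff, Permuter and Cover \cite{cpc}, agents communicate in order to give their actions a prescribed joint law. \emph{Empirical coordination} constrains only the joint type of the actions. \emph{Strong coordination} asks that the law of the whole sequence be close in $L^1$ distance to an i.i.d.\ law.

When the link is noisy, its input and output can be coordinated together with the actions. For vanishing distance, Cervia, Luzzi, Le Treust and Bloch \cite{isit,journal} gave inner and outer bounds for this problem, which do not match in general. Cervia, Oechtering and Skoglund \cite{source} then fixed the blocklength $n$ and the distance $\varepsilon$, and gave a version of the inner bound with dispersion terms. Later finite-length work treats error-free links \cite{followup} and empirical coordination \cite{massicot}. To our knowledge, no scheme has been shown to reach, for a fixed $\varepsilon<2$ and all large $n$, a target outside the asymptotic region.

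We show that this is possible in the setting of \cite{source}. Our inner bound (Theorem~\ref{th:inner}) starts from any code for a target of full support, for instance a random binning code as in \cite{source}. It moves the target towards any empirically achievable distribution, by an amount linear in the extra distance allowed. For a particular source and channel with large alphabets, this gain cannot be matched by \emph{any} scheme with vanishing distance, and the set of achievable targets grows strictly with $\varepsilon$ on $[0,1/4]$ (Theorem~\ref{th:strict}). In general, then, the fixed-length region is not the asymptotic region corrected by dispersion terms. For all channels of positive capacity, the inner bound gives the exact set of targets in the limit $\varepsilon\to2$ (Theorem~\ref{th:large}).

The scheme hides a short block code among the other positions by a random permutation, so that only the fluctuations of the joint type can betray it. The closeness of permutation mixtures to i.i.d.\ laws is studied in \cite{han}. The converse shows that these fluctuations cannot always be repaired. It relies on the hardness of the Gap-Hamming problem \cite{cr}, in the form due to Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}.

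Section~\ref{sec:sys} collects the tools and describes the model. Section~\ref{sec:main} states and proves the results.

\section{System model and background}\label{sec:sys}

\subsection{Preliminaries}

Alphabets are finite and logarithms are in base $2$. We write $\nm{\cdot}$ for the $L^1$ norm, $\D$ for the Kullback--Leibler divergence, $h$ for the binary entropy, $d_H$ for the Hamming distance and $\odot$ for the entrywise product. For a set $D$ of indices, $S_D\coloneqq(S_t)_{t\in D}$.

\begin{lem}[Known results]\label{lem:known}
\begin{itemize}
\item[(i)] \cite{marton} A law $P$ and a product law $P'$ on strings of length $N$ have a coupling with $\E\, d_H\le\sqrt{N\,\D(P\|P')}$.
\item[(ii)] \cite{li} Any triple $(\Omega,S,\Pi)$ can be realized with $\Pi$ a function of $(\Omega,S,Z)$, where $Z$ is independent of $(\Omega,S)$ and $H(\Pi|\Omega,Z)\le i+\log(i+1)+4$, with $i=I(S;\Pi|\Omega)$.
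\item[(iii)] \cite{fkn,jow} Let $\xi\in\{\pm1\}^N$ be i.i.d.\ with mean $1/2$. For each $\eta>0$ there is $\eta'>0$, independent of $N$, with the following property. Every $\pm1$-valued function of $\xi$ with Fourier weight at most $\eta'$ above level one agrees with one of the functions $\pm1,\pm\xi_s$ with probability at least $1-\eta$.
\item[(iv)] \cite[Lemma 3.1]{ouimet} Take a multinomial vector with $n$ trials and fixed positive probabilities, delete one coordinate, and add independent noise uniform on the centered unit cube. The result is within $L^1$ distance $O(1/\sqrt n)$ of the Gaussian law with the mean and covariance of the retained counts.
\item[(v)] \cite[Eq.~(10)]{hlps} Suppose two parties hold the two halves of i.i.d.\ pairs of uniform signs with correlation $\rho$. They run an interactive protocol with private randomness that exchanges at most $b$ bits. Then the law $P^\rho$ of the transcript satisfies $\D(P^\rho\|P^0)\le\rho^2b$.
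\end{itemize}
\end{lem}

The next lemma is a form of the wringing argument \cite{ahlswede}.

\begin{lem}\label{lem:pin}
Let $S^N,Y,Y'$ be jointly distributed with $H(Y'|Y)\le\eta^2N$. There is a set $\mathcal I$ of at most $\eta N$ indices such that $I(S_t;Y'|Y,S_{\mathcal I})\le\eta$ for all $t$.
\end{lem}
\begin{IEEEproof}
Start from the empty set and add violating indices one at a time. Each lowers $H(Y'|Y,S_{\mathcal I})$ by more than $\eta$.
\end{IEEEproof}

\subsection{Point-to-point setting}

The source $U^n$ is i.i.d.\ with law $\bar P_U$, and the channel $\bar P_{Y|X}$ is memoryless. The common randomness $C$ is independent of the source and uniform on at most $2^{nR_0}$ values. A code of length $n$ consists of an encoder $(U^n,C)\mapsto X^n$ and a decoder $(Y^n,C)\mapsto V^n$. As in the schemes of \cite{isit,source}, both may randomize locally.

A \emph{target} is a law of the form $\bar P=\bar P_U\bar P_{X|U}\bar P_{Y|X}\bar P_{V|UXY}$. It is \emph{positive} if it charges every point of
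\[
\mathcal S\coloneqq\{(u,x,y,v):\bar P_U(u)\bar P_{Y|X}(y|x)>0\}.
\]
Drawing $X$ and $V$ uniformly and independently gives a positive target $P^\times$, which is induced exactly at every length.

A \emph{block law} of length $k$ is the law $Q$ on $\mathcal S^k$ induced by a code of length $k$ without common randomness. The average $\bar Q$ of its $k$ marginals is a target. The \emph{count vector} of a sequence lists the number of occurrences of each symbol of $\mathcal S$ except a fixed one. We write $\Sigma(Q)$ for $1/k$ times its covariance matrix under $Q$, and use the same notation for targets, with $k=1$.

\subsection{Asymptotic case}

The strong coordination region is the closure of the set of pairs $(\bar P,R_0)$ for which codes exist with $\nm{P_{U^nX^nY^nV^n}-\bar P^{\otimes n}}\to0$. Let $\mathcal P_0$ be the closure of its set of targets. By \cite{isit,journal}, such codes exist if $\bar P$ is the marginal of some $\bar P_U\bar P_{W|U}\bar P_{X|UW}\bar P_{Y|X}\bar P_{V|WY}$ with
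\begin{equation}\label{eq:old}
I(W;U)<I(W;Y),\qquad R_0>I(W;UXV|Y).
\end{equation}
Let $\mathcal P_{\rm emp}$ be the closure of the set of averages $\bar Q$ of block laws. By repetition and the law of large numbers, this is the empirical coordination region.

\section{Non-asymptotic case}\label{sec:main}

\begin{defi}[Fixed-length strong coordination]
Following \cite{source}, a pair $(\bar P,R_0)$ is \emph{$(\varepsilon,n)$-achievable} if some code of length $n$ and rate $R_0$ satisfies
\[
\nm{P_{U^nX^nY^nV^n}-\bar P^{\otimes n}}\le\varepsilon .
\]
For $\varepsilon>0$, the target $\bar P$ is \emph{$\varepsilon$-achievable} if this holds for some finite $R_0$ and all large $n$. We denote by $\mathcal P_\varepsilon$ the closure of the set of such targets.
\end{defi}

\begin{theo}[Inner bound]\label{th:inner}
Let $P^\circ$ be a positive target, $Q$ a block law of length $k$, and $\lambda\in[0,1)$. Put $n^\circ\coloneqq n-k\lfloor\lambda n/k\rfloor$ and
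\begin{align*}
\bar P&\coloneqq(1-\lambda)P^\circ+\lambda\bar Q,\\
\varepsilon_{\rm G}&\coloneqq\nm{\mathcal N\big(0,(1-\lambda)\Sigma(P^\circ)+\lambda\Sigma(Q)\big)-\mathcal N\big(0,\Sigma(\bar P)\big)},\\
\Delta&\coloneqq H(\bar P)-(1-\lambda)H(P^\circ)-\lambda H(Q)/k .
\end{align*}
If $(P^\circ,R^\circ)$ is $(\varepsilon^\circ,n^\circ)$-achievable, then $(\bar P,R_0)$ is $(\varepsilon,n)$-achievable with
\[
\varepsilon=\varepsilon^\circ+\varepsilon_{\rm G}+O\Big(\frac1{\sqrt n}\Big),\qquad
R_0=\frac{n^\circ}{n}R^\circ+\Delta+O\Big(\sqrt{\frac{\log n}{n}}\Big).
\]
The implied constants depend only on $(P^\circ,Q,\lambda)$. We always have $\varepsilon_{\rm G}<2$. For $\lambda\le1/2$ we have $\varepsilon_{\rm G},\Delta\le c_0\lambda$, where $c_0$ depends only on $k$, $|\mathcal S|$ and a positive lower bound on $P^\circ$ over $\mathcal S$.
\end{theo}

In particular, by \eqref{eq:old}, every pair in the following set is $(\varepsilon,n)$-achievable for all large $n$:
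\begin{equation}\label{eq:new}
\mathcal R_{\rm in}(\varepsilon)\coloneqq\left\{(\bar P,R_0):
\begin{array}{l}
\bar P=(1-\lambda)P^\circ+\lambda\bar Q\text{ as in Theorem~\ref{th:inner}},\quad \varepsilon_{\rm G}<\varepsilon\\
P^\circ_{UWXYV}=\bar P_UP^\circ_{W|U}P^\circ_{X|UW}\bar P_{Y|X}P^\circ_{V|WY}\\
I_{P^\circ}(W;U)<I_{P^\circ}(W;Y)\\
R_0>(1-\lambda)I_{P^\circ}(W;UXV|Y)+\Delta
\end{array}\right\}.
\end{equation}

\begin{theo}[Strict gain]\label{th:strict}
There are a source, a channel and a constant $c>0$ with the following property. For all $0\le\varepsilon<\varepsilon'\le1/4$, Theorem~\ref{th:inner} with $k=2$ yields an $\varepsilon'$-achievable target whose $L^1$ distance from $\mathcal P_\varepsilon$ is at least $c\,(\varepsilon'-\varepsilon)$.
\end{theo}

\begin{theo}[Large distances]\label{th:large}
For every source and every channel of positive capacity, the closure of $\bigcup_{\varepsilon<2}\mathcal P_\varepsilon$ is $\mathcal P_{\rm emp}$.
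\end{theo}

\paragraph*{Outline of the proofs}
\begin{itemize}
\item[A.] the scheme is defined and analyzed, which proves Theorem~\ref{th:inner};
\item[B.] Theorem~\ref{th:large} is proved;
\item[C.] a source and a channel are constructed, and Theorem~\ref{th:strict} is reduced to an outer bound near one target;
\item[D.] any code for that target is shown to send nearly uniform bits through a binary symmetric channel;
\item[E.] such a code is shown to act on these bits almost as a permutation;
\item[F.] the permutation structure is shown to be visible in $L^1$ distance.
\end{itemize}

\begin{rem}[Comparison with the earlier inner bound]
In \eqref{eq:new} the information constraint bears on $P^\circ$ only, and not on the target $\bar P$. For $\lambda=0$ no permutation is needed and the scheme is the base code itself, so nothing is lost with respect to any fixed-length bound for positive targets. The statement of \cite[Thm.~1]{source} adds a term $c_1\varepsilon$ to $I(W;Y)$. However, eliminating $R+R_0$ from the rate conditions of its proof gives this term with a minus sign, so it is a back-off from \eqref{eq:old} and not a gain.
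\end{rem}

\subsection{Fixed-length coordination scheme}

\subsubsection{The scheme}
The nodes use the base code on $n^\circ$ positions and $\lfloor\lambda n/k\rfloor$ independent copies of the block code on the others. The induced law is within $\varepsilon^\circ$ of
\[
\mu\coloneqq(P^\circ)^{\otimes n^\circ}\otimes Q^{\otimes\lfloor\lambda n/k\rfloor}.
\]
Before doing so, they relabel the $n$ positions by one of $\nu$ permutations, selected with fresh common randomness. Since the source and the channel are memoryless, this permutes the induced law. Let $\bar\mu$ be the average of $\mu$ over all $n!$ permutations.

\subsubsection{Analysis of the $L^1$ distance}
Both $\bar\mu$ and $\bar P^{\otimes n}$ are uniform on each type class. Their distance is therefore the distance between the laws of the count vector under $\mu$ and under $\bar P^{\otimes n}$. It is unchanged if we add noise uniform on the unit cube.

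Under $\bar P^{\otimes n}$, Lemma~\ref{lem:known}(iv) replaces the noisy count vector by a Gaussian with covariance $n\Sigma(\bar P)$, at a cost $O(1/\sqrt n)$. Under $\mu$, it does the same for the first $n^\circ$ positions, with covariance $n^\circ\Sigma(P^\circ)$. The third derivatives of this last Gaussian density have $L^1$ norm $O(n^{-3/2})$. By Taylor's formula, replacing the count vector of one block by a Gaussian with the same mean and covariance then costs $O(n^{-3/2})$. After all blocks are replaced, we have a Gaussian whose mean is within $O(1)$ of the mean under $\bar P^{\otimes n}$, and whose covariance is $n[(1-\lambda)\Sigma(P^\circ)+\lambda\Sigma(Q)]+O(1)$. Hence
\[
\nm{\bar\mu-\bar P^{\otimes n}}=\varepsilon_{\rm G}+O(1/\sqrt n).
\]
Both matrices in $\varepsilon_{\rm G}$ dominate the positive definite matrix $(1-\lambda)\Sigma(P^\circ)$, so $\varepsilon_{\rm G}<2$. They differ by $O(\lambda)$. For $\lambda\le1/2$ the divergence between the two Gaussians is thus $O(\lambda^2)$, and Pinsker's inequality gives $\varepsilon_{\rm G}\le c_0\lambda$. Entropy is Lipschitz on laws bounded away from zero, which gives $\Delta\le c_0\lambda$.

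\subsubsection{Reducing the rate of common randomness}
We use the truncation argument of soft covering \cite{cuff}. Draw $\nu$ independent uniform permutations $\pi_i$. For each $\mathbf s\in\mathcal S^n$, the numbers $\mu(\pi_i\mathbf s)$ are i.i.d.\ with mean $\bar\mu(\mathbf s)$. If those exceeding $(\nu/n)\bar\mu(\mathbf s)$ are set to zero, their average has variance at most $\bar\mu(\mathbf s)^2/n$. Therefore
\[
\E\Big\lVert\frac1\nu\sum_i\mu\circ\pi_i-\bar\mu\Big\rVert_1\le\frac1{\sqrt n}+2\,\mu\Big\{\log\frac{\mu}{\bar P^{\otimes n}}+\log\frac{\bar P^{\otimes n}}{\bar\mu}>\log\frac\nu n\Big\}.
\]
Under $\mu$, the first logarithm is a sum of independent bounded terms with mean $n\Delta+O(1)$. The second depends only on the type, so it has the same law under $\mu$ and $\bar\mu$. By Markov's inequality it exceeds $\log n$ with probability at most $1/n$. By Hoeffding's inequality, a choice $\log\nu=n\Delta+O(\sqrt{n\log n})$ makes the right-hand side $O(1/\sqrt n)$. Fixing a good list of permutations proves Theorem~\ref{th:inner}.

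\subsection{Large distances}

Theorem~\ref{th:inner} with $P^\circ=P^\times$, $\varepsilon^\circ=0$ and $\lambda\to1$ shows that every $\bar Q$ is a limit of targets achievable at distances smaller than $2$.

Conversely, let $\bar P$ be $\varepsilon$-achievable with $\varepsilon<2$. For large $n$, the joint type produced by the code is within $n^{-1/3}$ of $\bar P$ with probability at least $(2-\varepsilon)/4$. Fix all common and local randomness so that this remains true, and call $(f,g)$ the resulting deterministic code. Let $(\tilde U^n,\tilde Y^n)$ have the law of the source and the channel output conditioned on this event. This law is at divergence $O(1)$ from the unconditioned one.

We build a new code without common randomness. By Lemma~\ref{lem:known}(i), the encoder can turn its source $U^n$ into a copy of $\tilde U^n$ by changing $O(\sqrt n)$ symbols on average. It sends $X^n=f(\tilde U^n)$. By the same lemma applied conditionally on $\tilde U^n$, the output $Y^n$ can be coupled with $\tilde Y^n$ at expected distance $O(\sqrt n)$. Fano's inequality gives $H(\tilde Y^n|Y^n)=o(n)$.

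Apply Lemma~\ref{lem:pin} to $S_t=(\tilde U_t,X_t)$. It gives a set $\mathcal I$ of size $o(n)$ with $I(S_t;\tilde Y^n|Y^n,S_{\mathcal I})=o(1)$ for all $t$. Since the capacity is positive, $o(n)$ further channel uses convey $S_{\mathcal I}$ reliably. The decoder draws a string from the law of $\tilde Y^n$ given $(Y^n,S_{\mathcal I})$ and applies $g$ to it to get $V^n$. By Pinsker's inequality, the law of $(S_t,Y_t,V_t)$ is within $o(1)$ of that of $(S_t,Y_t,g(\tilde Y^n)_t)$. The average law of the new code thus tends to $\bar P$, which proves Theorem~\ref{th:large}.

\subsection{A source, a channel and a target}

Let $\ell$ be a large integer, and put $r\coloneqq\ell^2$, $m\coloneqq\ell^4$ and $\kappa\coloneqq m^{-2}$. We need an extractor with a short seed, which we obtain by the usual counting argument (see \cite{vadhan}).

\begin{lem}\label{lem:ext}
For large $\ell$ there are maps $\varphi_1,\dots,\varphi_m:\mathbb F_2^m\to\{\pm1\}^\ell$ such that:
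\begin{itemize}
\item[(a)] every fiber of every $\varphi_j$ has at most $2^{m-\ell+1}$ elements;
\item[(b)] for all sets $\mathcal T_1,\dots,\mathcal T_m\subseteq\{\pm1\}^\ell$ of size at most $2^{\ell-4\sqrt\ell}$, fewer than $2^\ell$ points $z$ satisfy $\varphi_j(z)\in\mathcal T_j$ for at least $m/\sqrt\ell$ indices $j$. We call these points \emph{exceptional}.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Draw all values independently and uniformly. By Chebyshev's inequality, (a) fails with probability at most $m2^{2\ell-m}$. For given sets, the points are exceptional independently, each with probability at most $2^m2^{-4m}$. There are at most $2^{m2^\ell}$ families of sets and at most $2^{m2^\ell}$ choices of $2^\ell$ points. So (b) fails with probability at most $2^{-m2^\ell}$.
\end{IEEEproof}

The source $U$ is uniform on $\mathbb F_2^m$. The channel input is $X=(X',Z)\in\mathbb F_2^m\times\mathbb F_2^m$. The channel draws, independently, a uniform index $\sigma\in\llbracket1,m\rrbracket$, a uniform binary $r\times2m$ matrix $\tau$, and $\ell$ i.i.d.\ signs $\xi$ of mean $1/2$. Its output is
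\[
Y=(\sigma,\hat A,\tau,\Psi),\qquad \hat A=\varphi_\sigma(Z)\odot\xi,\qquad \Psi=\tau X.
\]
The action $V=(J,\hat B,\tau',\Psi')$ has the same alphabet as $Y$.

The \emph{swap code} has length $2$. It sends $X_1=(U_1,U_2)$ and $X_2=(U_2,U_1)$, and outputs $V_1=Y_2$ and $V_2=Y_1$. Let $P^*$ be its average law. Under $P^*$, we have $X'=U$, the variable $Z$ is uniform and independent of $U$, and $V$ is the output of an independent use of the channel on the input $(Z,U)$.

\begin{prop}[Outer bound]\label{prop:outer}
If $\ell$ is large enough, then for all large $n$ no pair $(\bar P,R_0)$ with $\nm{\bar P-P^*}\le\kappa/2$ is $(1/4,n)$-achievable, whatever the value of $R_0$.
\end{prop}

\begin{IEEEproof}[Proof of Theorem~\ref{th:strict} from Proposition~\ref{prop:outer}]
In the swap code, replace each input and each action by a uniform symbol with a small probability. This gives a block law $Q$ whose average $\bar Q$ is positive and within $\kappa/4$ of $P^*$. Consider the Lipschitz function
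\[
\Phi(P)\coloneqq\max_{s\in\mathcal S}\big(1-P(s)/\bar Q(s)\big).
\]
It satisfies $\Phi(P)\ge\frac12\nm{P-\bar Q}$ and $\Phi((1-\lambda)P+\lambda\bar Q)=(1-\lambda)\Phi(P)$. Let $\Phi_\varepsilon$ be its minimum on $\mathcal P_\varepsilon$. For $0<\varepsilon\le1/4$, Proposition~\ref{prop:outer} gives $\kappa/8\le\Phi_\varepsilon\le\Phi(P^\times)<1$.

Take an $\varepsilon$-achievable $P^\circ$ with $\Phi(P^\circ)\le\Phi(P^\times)$ and $\Phi(P^\circ)$ arbitrarily close to $\Phi_\varepsilon$. Then $P^\circ\ge(1-\Phi(P^\times))\bar Q$, so Theorem~\ref{th:inner} applies with a constant $c_0\ge1$ that does not depend on $\varepsilon$. With $\lambda=(\varepsilon'-\varepsilon)/(2c_0)$, it yields an $\varepsilon'$-achievable $\bar P$ with $\Phi(\bar P)\le\Phi_\varepsilon-\lambda\kappa/16$. As $\Phi$ is Lipschitz, the claim follows for $\varepsilon>0$. For $\varepsilon=0$, use $\mathcal P_0\subseteq\mathcal P_{\varepsilon'/2}$.
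\end{IEEEproof}

\subsection{Entropy conditions}\label{sub:ent}

We now prove Proposition~\ref{prop:outer}. Suppose that $\nm{\bar P-P^*}\le\kappa/2$ and that a code induces a law $P$ within $1/4$ of $\bar P^{\otimes n}$. Throughout, $\ell$ is large, $n$ is large given $\ell$, and implied constants are absolute. We append the decoder's local randomness to $C$, so that $V^n$ is a function of $(C,Y^n)$. The uniformity of $C$ will not be used.

Put $N\coloneqq n\ell$, $A_t\coloneqq\varphi_{\sigma_t}(Z_t)$ and $B_t\coloneqq\varphi_{J_t}(U_t)$. Concatenation over $t$ gives strings $A,\hat A,B,\hat B\in\{\pm1\}^N$. Define
\[
\Theta\coloneqq(C,\sigma^n,\tau^n,\Psi^n),\qquad\Omega\coloneqq(\Theta,J^n),
\]
and let $K$ denote $N$ uses of the binary symmetric channel with crossover probability $1/4$.

Let $\mathcal G$ be the event that the joint type is within $\kappa$ of $P^*$. Then $P(\mathcal G)\ge1/2$. As in change-of-measure converses \cite{tw}, we work under $\tilde P\coloneqq P(\cdot|\mathcal G)$, which satisfies $\D(\tilde P\|P)\le1$. All quantities attached to the code in this subsection are computed under $\tilde P$. By the chain rule:
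\begin{itemize}
\item[($\star$)] if a variable is uniform and independent of another under $P$, then its conditional entropy under $\tilde P$ is within one bit of the maximum.
\end{itemize}
Call a position $t$ \emph{regular} if $X'_t=U_t$, $\Psi'_t=\tau'_t(Z_t,U_t)$, and the two blocks of $\tau_t$ and $\tau'_t$ that act on $U_t$ have joint rank $2r$. On $\mathcal G$, at most $(\kappa+2^{2r-m})n\le2\kappa n$ positions are irregular. In particular $\sum_tH(U_t|X'_t)\le n$, by Fano's inequality.

We start from an entropy version of the leftover hash lemma \cite{vadhan} that allows a dependent seed.

\begin{lem}\label{lem:hash}
For any joint law of $X=(X',Z)$, a binary $r\times2m$ matrix $\tau$ and a variable $W$,
\[
r-H(\tau X|\tau,W)\le2\big[2rm-H(\tau|X,W)\big]+\frac rm\big[m-H(X'|W)\big]+2 .
\]
\end{lem}
\begin{IEEEproof}
We may take $W$ constant. Let $p$ and $p'$ be the laws of $X$ and $X'$, let $p_\tau$ be the image of $p$ under a matrix $\tau$, and put $d\coloneqq2rm-H(\tau|X)$. The left-hand side is the sum of two terms. The first is the conditional divergence of $\tau X$ from $p_\tau$ given $\tau$, which is at most $d$ by data processing. The second is $\E\log(2^rp_\tau(\tau X))$.

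For a fixed $x$ and a uniform matrix, the mean of $2^rp_\tau(\tau x)$ is at most $1+2^rp(x)$. By the variational formula for divergence, the second term is at most $d+\E\log(1+2^rp'(X'))$. Put $a\coloneqq m+\log p'(X')\le m$. Then $\log(1+2^{r-m+a})\le1+(r/m)a_+$. Finally $\E a_+\le\E a+1=m-H(X')+1$.
\end{IEEEproof}

The next lemma says that the outputs $\Psi_t$ are masked by the source symbols $U_t$.

\begin{lem}\label{lem:mask}
Let $\Xi$ be any variable with at most $m^n$ values, and let $D\subseteq\llbracket1,n\rrbracket$ be a function of $\Xi$. Let $\Lambda$ be a function of $(\Xi,U^n)$ with $H(\Lambda|\Xi,U_D)\le rn$. Then, with $\Gamma\coloneqq(C,\sigma^n,\Xi)$,
\[
I(\Lambda;\tau^n,\Psi_{D^c}|\Gamma)=O(n\log m).
\]
\end{lem}
\begin{IEEEproof}
Put $d\coloneqq1+n\log m$. By ($\star$),
\begin{equation}\label{eq:def}
H(\tau^n|\Gamma,U^n,X^n)\ge2rmn-d,\qquad H(U^n|\Gamma,\tau^n)\ge mn-d.
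\end{equation}
Let $(U^*_t,\Psi^*_t)$ equal $(U_t,\Psi_t)$ if $t\notin D$, and be blank otherwise. Put $W_t\coloneqq(\Gamma,\Lambda,(\tau_s,\Psi^*_s)_{s<t})$ and $d_t\coloneqq2rm-H(\tau_t|X_t,W_t)$. Since $(X_t,W_t)$ is a function of $(\Gamma,U^n,X^n,\tau^{t-1})$, we have $\sum_td_t\le d$.

The event $\{t\notin D\}$ is determined by $W_t$, and we apply Lemma~\ref{lem:hash} conditionally on it. With the chain rule, this gives
\begin{align*}
I(\Lambda;\tau^n,\Psi_{D^c}|\Gamma)&\le\sum_t\big[2rm+r\tilde P(t\notin D)-H(\tau_t,\Psi^*_t|W_t)\big]\\
&\le3d+2n+\frac rm\Big[m\,\E|D^c|-\sum_tH(U^*_t|W_t)+\sum_tH(U_t|X'_t)\Big].
\end{align*}
By \eqref{eq:def}, $H(U_{D^c}|\Gamma,\tau^n,U_D)\ge m\E|D^c|-d$. Conditioning further on $(\Lambda,\Psi_{D^c})$ costs at most $2rn$. Hence
\[
\sum_tH(U_t^*|W_t)\ge H(U_{D^c}|W_{n+1},U_D)\ge m\E|D^c|-d-2rn .
\]
The last bracket is thus at most $d+2rn+n$, and we conclude using $r^2=m$.
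\end{IEEEproof}

\begin{lem}\label{lem:cond}
Under $\tilde P$, the following conditions hold with $\delta=O(1/\sqrt\ell)$:
\begin{itemize}
\item[(C1)] $\hat B$ is a function of $(\Omega,\hat A)$, and $\E\ip B{\hat B}\ge(\frac12-\delta)N$;
\item[(C2)] the law of $\hat A$ given $(\Omega,A,B)$ is at average divergence at most $\delta N$ from $K(\cdot|A)$;
\item[(C3)] $H(B|\Omega)\ge(1-\delta)N$;
\item[(C4)] $H(A|\Omega)\ge(1-\delta)N$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(C1) The pair $(\Theta,\hat A)$ determines $(C,Y^n)$. On $\mathcal G$ we have $\ip B{\hat B}\ge(\frac12-\kappa)N$.

(C2) Given $(\Theta,U^n,X^n)$, the divergence is zero under $P$, hence at most $1$ under $\tilde P$. Conditioning also on $J^n$ adds at most $n\log m$. By convexity, keeping only $(\Omega,A,B)$ cannot increase it.

(C3) Take $\Xi=J^n$, $D=\emptyset$ and $\Lambda=B$ in Lemma~\ref{lem:mask}. By \eqref{eq:def} and Lemma~\ref{lem:ext}(a), $H(B|\Gamma)\ge N-O(n\log m)$. Lemma~\ref{lem:mask} gives the same bound for $H(B|\Omega)$.

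(C4) Put $W'_t\coloneqq(C,\tau^n,\Psi^n,(\sigma_s,A_s)_{s<t})$. For a value $w$ of $W'_t$, define
\[
\mathcal T_j(w)\coloneqq\big\{a:\tilde P(A_t=a\,|\,\sigma_t=j,W'_t=w)>2^{4\sqrt\ell-\ell}\big\},
\]
taken empty if the condition has probability zero. These sets have size at most $2^{\ell-4\sqrt\ell}$. Let $D$ be the set of positions $t$ at which $Z_t$ is exceptional for the sets $\mathcal T_j(W'_t)$.

By ($\star$) applied to $\sigma^n$ and $(C,\tau^n,\Psi^n,Z^n)$, we have $\sum_t[\log m-H(\sigma_t|W'_t,Z_t)]\le1$. Pinsker's inequality then gives
\[
\sum_t\tilde P\big(A_t\in\mathcal T_{\sigma_t}(W'_t)\big)\le\E|D|+n/\sqrt\ell+\sqrt n .
\]
Moreover $H(A_t|\sigma_t,W'_t)\ge(\ell-4\sqrt\ell)\,\tilde P(A_t\notin\mathcal T_{\sigma_t}(W'_t))$. By the chain rule,
\begin{equation}\label{eq:A}
H(A|\Omega)\ge\sum_tH(A_t|\sigma_t,W'_t)-2n\log m\ge N-\ell\,\E|D|-O(n\sqrt\ell).
\end{equation}

To bound $\E|D|$, we estimate $H^*\coloneqq H(U_D|\Theta,D,A,\hat A,Z_D)$ in two ways. Take $\Xi=D$ and $\Lambda=U_D$ in Lemma~\ref{lem:mask}. With \eqref{eq:def}, it gives
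\[
H(U_D|\Gamma,\tau^n,\Psi_{D^c})\ge m\E|D|-O(n\log m).
\]
Revealing $\Psi_D$ costs at most $r\E|D|$, and revealing $(A,\hat A)$ at most $2\ell n$. Revealing $Z_D$ then costs at most $\ell n$, by Lemma~\ref{lem:ext}(b). Hence $H^*\ge(m-r)\E|D|-O(\ell n)$.

On the other hand, the conditioning in $H^*$ determines $Y^n$ and $V^n$. At a regular $t\in D$, it therefore fixes $2r$ independent linear forms of $U_t$. Describing the irregular positions and their source symbols takes $O(n)$ bits. Hence $H^*\le(m-2r)\E|D|+O(n)$.

It follows that $\E|D|=O(\ell n/r)=O(n/\ell)$, and \eqref{eq:A} gives (C4).
\end{IEEEproof}

\subsection{Structure of the code}

By (C1)--(C3), the bits $B$ are conveyed at the Shannon limit of $K$. By (C4), this is done with almost no redundancy. We show that the transmission is then essentially uncoded. A \emph{signed permutation} permutes the coordinates of $\{\pm1\}^N$ and changes some signs. In this subsection $s$ and $t$ index the $N$ coordinates, $o(1)$ is a function of $\delta$ that vanishes with $\delta$, and $o(N)=o(1)N$.

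\begin{prop}\label{prop:rigid}
Let $(\Omega,A,\hat A,B,\hat B)$ be any variables satisfying (C1)--(C4), with $N\ge1/\delta$. There is a signed permutation $\pi$, which is a function of $(\Omega,A,B)$, such that
\[
H(\pi|\Omega)=o(N),\qquad\E\,d_H(B,\pi A)=o(N),\qquad\E\,d_H(\hat B,\pi\hat A)=o(N).
\]
\end{prop}

The proof takes five steps. The second adapts the Fourier argument used by Kalai for Arrow's theorem \cite{kalai}.

\subsubsection{Restoring independent noise}
By (C2) and Lemma~\ref{lem:known}(i), we can couple $\hat A$ with $A^\circ=A\odot\xi$ at expected distance $o(N)$, where $\xi$ is i.i.d.\ of mean $1/2$ and independent of $(\Omega,A,B)$. Then $H(\hat A|A^\circ)=o(N)$. Lemma~\ref{lem:pin} gives a set $\mathcal I$ of size $o(N)$ such that $I(B_t;\hat A|\Omega',A^\circ)=o(1)$ for all $t$, where $\Omega'\coloneqq(\Omega,B_{\mathcal I})$. Both $A$ and $B$ still have entropy $N-o(N)$ given $\Omega'$. Put
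\[
E\coloneqq(\Omega',A,B),\qquad M\coloneqq\E[B|\Omega',A^\circ],\qquad B^\circ\coloneqq\operatorname{sign}M\in\{\pm1\}^N.
\]
By Pinsker's inequality and (C1),
\begin{equation}\label{eq:corr}
\E\ip B{B^\circ}=\E\nm M\ge\E\nm{\E[B|\Omega',A^\circ,\hat A]}-o(N)\ge N/2-o(N).
\end{equation}
The function $\psi(x)\coloneqq1-h(\frac{1+x}2)$ is even, with $\psi''\ge1$ and $\psi'(\frac12)>0$. The capacity of $K$ is $N\psi(\frac12)$, so
\[
\sum_t\E\psi(M_t)\le N-H(B|\Omega',A^\circ)\le N\psi(\tfrac12)+o(N).
\]
Now $\psi(x)\ge\psi(\frac12)+\psi'(\frac12)(|x|-\frac12)+\frac12(|x|-\frac12)^2$. Combining this with \eqref{eq:corr}, we get
\begin{equation}\label{eq:mean}
\E\nm{M-B^\circ/2}=o(N).
\end{equation}

\subsubsection{Each estimate copies one noise symbol}
Independently of $E$ and across $s$, let $(\xi^1_s,\xi^2_s)$ equal $(1,1)$, $(1,-1)$, $(-1,1)$ with probabilities $\frac12,\frac14,\frac14$. Each $\xi^i$ has the law of $\xi$. Let $A^i,M^i,B^i$ be the corresponding versions of $A^\circ,M,B^\circ$. If $A$ were uniform, the pair $(A^1,A^2)$ would be uniform. By data processing,
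\begin{equation}\label{eq:ind}
I(A^1;A^2|\Omega')\le2N-H(A^1,A^2|\Omega')\le N-H(A|\Omega')=o(N).
\end{equation}
Draw a fresh $B'$ from the law of $B$ given $(\Omega',A^1)$. By \eqref{eq:ind}, $H(B'|\Omega',A^2)\ge N-o(N)$. Pinsker's inequality gives $\E\ip{M^1}{B^2}=\E\ip{B'}{B^2}=o(N)$. By \eqref{eq:mean}, $\E\ip{B^1}{B^2}=o(N)$.

Fix $E=e$ and $t$, and view $B_tB^\circ_t$ as a $\pm1$-valued function of $\xi$. Let $\theta$ be its mean and $w_j$ its Fourier weight at level $j$, so that $\sum_{j\ge1}w_j=1-\theta^2$. The correlation coefficient of $\xi_s^1$ and $\xi_s^2$ is $-1/3$. Hence
\[
\E[B^1_tB^2_t|e]=\theta^2+\sum_{j\ge1}(-\tfrac13)^jw_j\ge\tfrac43(\theta-\tfrac12)+\tfrac43(\theta-\tfrac12)^2+\tfrac8{27}\sum_{j\ge2}w_j .
\]
Average over $e$ and $t$. The left-hand side becomes $o(1)$, and the average of $\theta-\frac12$ is at least $-o(1)$ by \eqref{eq:corr}. So the last two terms are $o(1)$ on average. Among the functions in Lemma~\ref{lem:known}(iii), only the $\xi_s$ have mean near $1/2$. There are thus indices $s_e(t)$ such that
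\begin{equation}\label{eq:dict}
\sum_t\mathbb P\big\{B^\circ_t\ne B_t\,\xi_{s_E(t)}\big\}=o(N).
\end{equation}

\subsubsection{The indices are almost distinct}
By \eqref{eq:dict}, on average over $t$, the estimates $B^1_t$ and $B^2_t$ agree with probability $\frac12+o(1)$, and they agree on a wrong value with probability $o(1)$. Hence $H(B|B^1,B^2)\le N/2+o(N)$.

Let $N'$ be the expected size of the image of $s_E$, and put $\iota\coloneqq I(\xi^1_s;\xi^2_s)=2h(\frac14)-\frac32>0$. By \eqref{eq:dict} and Fano's inequality, $I(B^1;B^2|E)\le\iota N'+o(N)$. Therefore
\begin{align*}
N/2-o(N)&\le I(E;B^1,B^2|\Omega')\le I(E;B^1|\Omega')+I(E;B^2|\Omega')+I(B^1;B^2|E)\\
&\le2N\psi(\tfrac12)+\iota N'+o(N).
\end{align*}
Since $2\psi(\frac12)+\iota=\frac12$, we get $N'=N-o(N)$. We may thus turn each $s_e$ into a permutation while preserving \eqref{eq:dict}. Define $(\pi_Ey)_t\coloneqq B_tA_{s_E(t)}\,y_{s_E(t)}$. Then
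\begin{equation}\label{eq:perm}
\pi_EA=B,\qquad\E\,d_H(B^\circ,\pi_EA^\circ)=o(N).
\end{equation}

\subsubsection{The permutation has a short description}
Let $E$ and $E'$ be conditionally independent copies given $(\Omega',A^\circ)$, with input strings $A$ and $A'$. We claim that the matrices $\pi_E$ and $\pi_{E'}$ differ in $o(N)$ rows on average.

Given $\Omega'=\omega$, the law of $(E,E',A^\circ)$ is
\[
p(e|\omega)\,p(e'|\omega)\,K(y|a)K(y|a')/p(y|\omega).
\]
So the law of $A^\circ$ given $(E,E')$ depends only on $(\Omega',A,A')$. The average divergence of $(A,A',A^\circ)$ from the probability law $2^{-N}K(y|a)K(y|a')$, given $\Omega'$, equals
\[
N-2H(A|\Omega')+H(A^\circ|\Omega')=o(N).
\]
Under this reference law, given $(a,a')$, the coordinates of $y$ are independent and take each value with probability at least $1/10$. By Lemma~\ref{lem:known}(i), given $(E,E')$, we can couple $A^\circ$ with such a string $A^\bullet$ at expected distance $o(N)$.

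As $B^\circ$ is a function of $(\Omega',A^\circ)$, \eqref{eq:perm} applies to both $E$ and $E'$. It gives $\E\,d_H(\pi_EA^\bullet,\pi_{E'}A^\bullet)=o(N)$. Each row in which the matrices differ contributes at least $1/10$ to this expectation. This proves the claim.

Now take $(E',A^1,A^2)$ distributed as $(E,A^1,A^2)$ in step 2. Independently, draw $E$ from the law of $E'$ given $(\Omega',A^1)$, and $E''$ from the law of $E'$ given $(\Omega',A^2)$. Let $A$ and $B$ be the strings in $E$. Applying the claim twice, with \eqref{eq:perm}, gives $\E\,d_H(B,\pi_{E''}A)=o(N)$. By \eqref{eq:ind},
\[
I(A,B;\pi_{E''}|\Omega)\le|\mathcal I|+I(A^1;A^2|\Omega')=o(N).
\]
Apply Lemma~\ref{lem:known}(ii) to $(\Omega,(A,B),\pi_{E''})$. Fix a value of the auxiliary variable for which the sum of the conditional entropy and the expected distance is at most its average. This gives a function $\pi(\Omega,A,B)$ with the first two properties of Proposition~\ref{prop:rigid}.

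\subsubsection{The decoder uses the same permutation}
Return to the original variables. By (C2), (C4) and $H(\pi|\Omega)=o(N)$, the law of $(A,\hat A)$ given $(\Omega,\pi)$ is at average divergence $o(N)$ from $2^{-N}K(\hat a|a)$. Under this reference law, given $\hat A$, the coordinates of $A$ are independent with mean $\hat A/2$. Superadditivity of divergence and Pinsker's inequality give $\E\nm{\E[A|\Omega,\pi,\hat A]-\hat A/2}=o(N)$. By (C1),
\[
N/2-o(N)\le\E\ip{\pi A}{\hat B}=\tfrac12\E\ip{\pi\hat A}{\hat B}+o(N).
\]
This is the third property, and Proposition~\ref{prop:rigid} is proved.

\subsection{Lower bound on the $L^1$ distance}

We compare the statistics
\[
L\coloneqq\ip A{\hat A},\qquad T\coloneqq\ip B{\hat B},\qquad\bar L\coloneqq\frac{L-N/2}{\sqrt{3N/4}} .
\]
Under $(P^*)^{\otimes n}$, $L$ and $T$ are independent, so $L-T$ is correlated with $L$. Under the code, we show that $L-T$ can be computed with little communication. The following consequence of \cite{hlps} then rules out such a correlation.

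\begin{lem}\label{lem:gh}
Suppose one party holds a uniform $A\in\{\pm1\}^N$ and the other holds $\hat A\sim K(\cdot|A)$. Let $F\in[-1,1]$ be determined by the public randomness and the transcript of a protocol with public and private randomness that exchanges at most $b$ bits. Then $|\E[F\bar L]|\le3\sqrt{b/N}$.
\end{lem}
\begin{IEEEproof}
Let $f(x)$ be the mean of $F$ when the inputs have correlation $x$. Starting from correlation $\rho$, the parties can publicly replace each pair, with probability $1/2$, by a common uniform sign. The correlation becomes $(1+\rho)/2$. Apply Lemma~\ref{lem:known}(v) and Pinsker's inequality for each value of the public randomness. This gives $|f(\frac{1+\rho}2)-f(\frac12)|\le|\rho|\sqrt{2b}$, so $|f'(\frac12)|\le\sqrt{8b}$. Differentiating the product law shows that $f'(\frac12)=\frac43\E[F(L-N/2)]$.
\end{IEEEproof}

From now on, $o(1)$ is a quantity that vanishes when first $n\to\infty$ and then $\ell\to\infty$, uniformly over codes and targets. Let $\pi$ be given by Lemma~\ref{lem:cond} and Proposition~\ref{prop:rigid} under $\tilde P$. Let $\gamma=\gamma(\ell)$ tend to zero slowly enough. Then the following all hold with $\tilde P$-probability $1-o(1)$:
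\begin{itemize}
\item[(a)] $P(A|\Theta)\le2^{-(1-\gamma)N}$, an event that we call $\mathcal A$;
\item[(b)] $\tilde P(\pi|\Omega)\ge2^{-\gamma N}$;
\item[(c)] $d_H(B,\pi A)\le\gamma N$ and $d_H(\hat B,\pi\hat A)\le\gamma N$.
\end{itemize}
Items (b) and (c) follow from Markov's inequality. So does (a), because under $\tilde P$ the mean of $(N+\log\tilde P(A|\Theta))_+$ is at most $\delta N+1$ by (C4), and the mean of $P(A|\Theta)/\tilde P(A|\Theta)$ is at most $1$. In particular $P(\mathcal A)\ge1/4$.

\subsubsection{Simulating the code}
Let Alice hold a uniform string $A^*$, and let Bob hold $A^*\odot\xi\sim K(\cdot|A^*)$. They share $\lceil2^{2\gamma N}\rceil$ independent pairs $(\Theta_i,\zeta_i)$, where $\Theta_i\sim P_\Theta$ and $\zeta_i$ is an independent uniform sign vector. Alice accepts the index $i$ with probability $2^{(1-\gamma)N}P(A^*\odot\zeta_i|\Theta_i)$ if this number is at most $1$, and rejects it otherwise. She sends the first accepted index.

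Whatever the inputs, each index is accepted with probability $2^{-\gamma N}P(\mathcal A)$. So some index is accepted with a probability that is at least $1/2$ and does not depend on the inputs. In that case the parties set $\Theta=\Theta_i$, $A=A^*\odot\zeta_i$ and $\hat A=A^*\odot\xi\odot\zeta_i$. Alice privately draws $U^n$ from $P(\cdot|\Theta,A)$, and Bob computes $(J^n,\hat B)$ from $(\Theta,\hat A)$. These variables have the law $P(\cdot|\mathcal A)$, and $L$ equals the inner product of the two original inputs.

\subsubsection{Computing $L-T$}
Bob sends $J^n$, after which Alice knows $B$ and $\pi$. If (b) holds, she sends $\pi$ with $\lceil\gamma N\rceil$ bits. If (c) holds, they exchange the sparse vectors $B-\pi A$ and $\hat B-\pi\hat A$. Since $\pi$ preserves inner products,
\[
T-L=\ip{B-\pi A}{\hat B}+\ip{\pi A}{\hat B-\pi\hat A}.
\]
Bob announces the first term and Alice the second. They output $F\coloneqq\operatorname{sign}(L-T-\beta)$, where $\beta$ is the mean of $L-T$ under $\bar P^{\otimes n}$. If any step fails or is undefined, they output $F=0$.

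The protocol uses $o(1)N$ bits. Define $F$ in the same way under the law $P$ of the code, with $F=0$ outside $\mathcal A$. Lemma~\ref{lem:gh} gives
\begin{equation}\label{eq:zero}
\E_P[F\bar L]=o(1).
\end{equation}

\subsubsection{Comparison with the target}
Let $L',T',\bar L'$ be the same statistics for a sample of $\bar P^{\otimes n}$, and put $F'\coloneqq\operatorname{sign}(L'-T'-\beta)$. Divide the contributions of one position to $L'$ and $T'$ by $\sqrt{3\ell/4}$. Under $P^*$ they have identity covariance, and under $\bar P$ the covariance changes by $O(\ell\kappa)$. By the central limit theorem, with independent standard Gaussians $G_1$ and $G_2$,
\begin{equation}\label{eq:pos}
\E[F'\bar L']=\E[G_1\operatorname{sign}(G_1-G_2)]+o(1)\ge0.56-o(1).
\end{equation}
Couple the two samples so that they differ with probability at most $1/8$. The target sample lies in $\mathcal G$ with probability $1-o(1)$. By (a)--(c), the event $\mathcal B\coloneqq\{(F,\bar L)\ne(F',\bar L')\}$ has probability at most $1/8+o(1)$. The variables $\bar L$ and $\bar L'$ have the same law, which is asymptotically standard Gaussian. Hence
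\[
\big|\E[F\bar L]-\E[F'\bar L']\big|\le\E\big[\mathbf 1_{\mathcal B}(|\bar L|+|\bar L'|)\big]\le2\Big(\frac32\cdot\frac18+\E\big(|G_1|-\tfrac32\big)_+\Big)+o(1).
\]
Since $\E(|G_1|-\frac32)_+<0.06$, the right-hand side is at most $0.495+o(1)$. For large $\ell$ and $n$, this contradicts \eqref{eq:zero} and \eqref{eq:pos}. Proposition~\ref{prop:outer} follows, and with it Theorem~\ref{th:strict}.

\begin{rem}[Trade-off between $\varepsilon$ and the target]
The parameter $\lambda$ displaces the target at a linear price in distance and in common randomness. This does not produce new targets for every channel: if the capacity is positive and $\mathcal P_0=\mathcal P_{\rm emp}$, Theorem~\ref{th:large} shows that $\mathcal P_\varepsilon=\mathcal P_0$ for all $\varepsilon<2$. The example of Theorem~\ref{th:strict} has large alphabets and a small constant $c$. We have not optimized these or the threshold $1/4$, and we do not determine $\mathcal P_\varepsilon$ exactly for a given $\varepsilon$.
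\end{rem}

\end{document}
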